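# Exact Drift Limits of Hermite Series Probabilistic Neural Networks for Pattern Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast the classes may move before Rutkowski's recursive Hermite series network stops approaching the Bayes rule. The classes are translated by $vn^t$, $0<t<1$. The gains and truncation orders are arbitrary deterministic sequences shared by all classes. 1) On the line, some choice of these sequences is asymptotically optimal for all square-integrable class densities if and only if $t<2/3$. This holds both in the mean and with probability one. 2) In $R^p$ the critical exponent is $2/(2p+2-\mu)$, where $\mu$ counts the coordinates of $v$ of largest modulus. 3) On the line, a single network handles all $t<1/2$, whereas on one fixed smooth problem every network fails for almost every $t>1/2$. 4) On the line, no deterministic linear weighting of the empirical Hermite coefficients tracks a normal density in mean integrated square error when $t\ge2/3$. Nevertheless, Abel weights tuned to $t$ classify optimally for $t<4/5$.**

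***Index Terms*—Hermite series, lower bounds, pattern classification, probabilistic neural networks (PNNs), time-varying environment, turning point.**

## I. Introduction

Probabilistic neural networks (PNNs) [12] classify a pattern by comparing nonparametric estimates of the discriminant functions. For stationary data, their convergence to the Bayes rule is classical [3], [18]. Hermite series estimates were studied in [5], [11], and [16], and the resulting classifiers in [4].

Rutkowski [9] extended recursive PNNs to time-varying distributions. His main example is the "movable argument" model, in which a density at time $n$ is $f(x-n^t)$. For the Parzen kernel he obtained convergence of the mean risk for all $0<t<1$. For the Hermite kernel he obtained it for $t<1/11$, and for $t<(3l-5)/(8l-5)<3/8$ under conditions on $l$ derivatives. His Table V gives no exponent for which the Hermite network converges with probability one. These are sufficient conditions, so they leave open whether the gap between the two kernels is real.

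Later work on series networks [10], [19], exponentially weighted Hermite estimates [13], and recursive kernel estimates [8] also provides, to our knowledge, only sufficient conditions and upper bounds. Minimax lower bounds under drift are known [2], [6]. They apply to all procedures at once and therefore cannot separate one kernel from another.

We show that the gap is real and find its size. There are four results.

1. For a known trajectory on the line, the critical exponent of the Hermite PNN is $2/3$. Below it we prove convergence with probability one for all square-integrable densities. For $2/3\le t<1$, one smooth two-class problem defeats every deterministic choice of gains and truncation orders common to the classes.
2. We find the critical exponent in every dimension and for every direction of motion.
3. For an unknown exponent on the line, the critical value falls to $1/2$, up to a null set of exponents.
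4. On the line, the value $2/3$ also limits every deterministic linear weighting of Hermite coefficients as a density estimate. It does not limit classification with such weights.

The value $2/3$ has a simple explanation. Near a point $x$, the Hermite functions of order at most $q$ carry frequencies up to $(2q+1-x^2)^{1/2}$. If they cover a unit interval at distance $n^t$ from the origin, this frequency is at least of order $n^{t/2}$ on most of the interval. The network must average out oscillations of that frequency, however smooth the densities are. It has only about $n^{1-t}$ observations before the classes move on.

This explanation is not a proof. A classifier uses only the sign of an estimate, and a large variance need not produce a wrong sign. Our main task is to bound the probability of a wrong sign, uniformly over all gains and truncation orders.

Section II describes the kernel and Section III the classification problem. Section IV gives the positive results and Section V the lower bounds. Weighted series are treated in Section VI, and Section VII discusses the scope of the results. The proofs are in the Appendix.

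## II. Hermite Kernel for the PNN Construction

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. Constants never depend on $n$, $q$, or the point $x$.

Let $g_0,g_1,\ldots$ be the orthonormal Hermite functions. They satisfy $g_j''=(u^2-2j-1)g_j$. The scalar and multivariate kernels are

$$K_q(x,u)=\sum_{j=0}^q g_j(x)g_j(u),\qquad \mathbf K_q(x,u)=\prod_{j=1}^pK_q\big(x^{(j)},u^{(j)}\big).\tag{1}$$

Write $g=g_q$. The Christoffel–Darboux formula [14] reads

$$(x-u)K_q(x,u)=\sqrt{(q+1)/2}\,\big[g_{q+1}(x)g(u)-g(x)g_{q+1}(u)\big].$$

Since $\sqrt{2q+2}\,g_{q+1}(u)=ug(u)-g'(u)$, it becomes

$$2K_q(x,u)=g(x)g(u)+\frac{g(x)g'(u)-g'(x)g(u)}{x-u}.\tag{2}$$

The turning point, the width of the transition zone around it, and the local frequency are

$$\tau=\sqrt{2q+1},\qquad \ell=\tau^{-1/3},\qquad \omega(u)=\max\big\{(\tau^2-u^2)_+^{1/2},\,1/\ell\big\}.\tag{3}$$

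For $|u|\le\tau-\ell$ we have $\omega^2=\tau^2-u^2\asymp\tau(\tau-|u|)$. Elsewhere $\omega\asymp1/\ell$.

The following estimates are of a classical type [1], [14]. We prove them in the form needed here.

*Lemma 1:* The following hold uniformly in $q$.

a) If $|u|\le\tau-\ell$, then $\omega g^2+g'^2/\omega\asymp1$.

b) If $u\ge\tau$ and $j\le q$, then $g_j(u)>0$ and $-g_j'(u)\ge(u^2-\tau^2)^{1/2}g_j(u)$.

c) If $|u|\ge\tau-\ell$, then $\ell^{-1/2}|g|+\ell^{1/2}|g'|\lesssim e^{-(|u|-\tau)/\ell}$. Thus $|g|\lesssim\omega^{-1/2}$ and $|g'|\lesssim\omega^{1/2}$ everywhere.

d) For every interval $J$,
$$\Big|\int_Jg\Big|\lesssim(\inf_J\omega)^{-3/2},\qquad \Big|\int_Jg'\Big|\lesssim(\inf_J\omega)^{-1/2}.$$

e) Let $J\subset[-\tau+\ell,\tau-\ell]$ be an interval on which $\omega\asymp\bar\omega$, where $\bar\omega|J|\gtrsim1$. For real $\alpha,\beta$ put $G=\alpha g+\beta g'$ and $A_0=|\alpha|\bar\omega^{-1/2}+|\beta|\bar\omega^{1/2}$. Then on $J$
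$$|G|+|G'|/\bar\omega\asymp A_0,\qquad |G''|\lesssim\bar\omega^2A_0,$$
and $\int_J|G|\gtrsim A_0|J|$.

f) For intervals $J\subset[-\tau+1,\tau-1]$ of bounded length,
$$\sup_u\int_JK_q(x,u)^2dx\lesssim\sup_J\omega.$$

## III. Problem Description and Classification Rule

The observations $(X_n,V_n)$ are independent, with patterns $X_n\in R^p$ and labels $V_n\in\{1,\ldots,M\}$. The discriminant function $d_{mn}$ is the prior probability of class $m$ multiplied by its density at time $n$. We assume that

$$d_{mn}(x)=d_m(x-c_n),\qquad c_n=vn^t,\qquad v\ne0,\quad 0<t<1.\tag{4}$$

A *design* consists of deterministic integers $q(n)\ge0$ and gains $a_n>0$, with $a_n\le1$ for large $n$. Neither sequence has to be monotone or regular. With $T_{mn}=1\{V_n=m\}$, the network of [9] computes

$$\hat d_{mn}(x)=(1-a_n)\hat d_{m,n-1}(x)+a_nT_{mn}\mathbf K_{q(n)}(x,X_n),\qquad \hat d_{m0}=0.\tag{5}$$

At time $n$, observation $i$ therefore has the weight

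$$w_{ni}=a_i\prod_{j=i+1}^n(1-a_j).\tag{6}$$

The rule $\hat\varphi_n$ selects a class maximizing $\hat d_{mn}(x)$. It is applied to $X_{n+k}$, where $k\ge1$ is fixed. Let $L_{n+k}(\hat\varphi_n)$ be its error probability given the first $n$ observations, let $L^*_{n+k}$ be the Bayes error, and put

$$\Delta_n=EL_{n+k}(\hat\varphi_n)-L^*_{n+k}.\tag{7}$$

*Definition 1 [9]:* The rule is *weakly asymptotically optimal* if $\Delta_n\to0$. It is *strongly asymptotically optimal* if $L_{n+k}(\hat\varphi_n)-L^*_{n+k}\to0$ with probability one.

Strong optimality implies weak optimality by bounded convergence.

Call coordinate $j$ *leading* if $|v^{(j)}|=|v|_\infty$, and let $\mu$ be the number of leading coordinates. Put

$$\sigma=p-\frac\mu2,\qquad t^*=\frac1{1+\sigma}=\frac2{2p+2-\mu}.\tag{8}$$

On the line, $t^*=2/3$. In the plane, $t^*=1/2$ along the diagonals and $t^*=2/5$ in all other directions.

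## IV. Asymptotic Optimality Below the Critical Exponent

*Theorem 1:* Let $d_1,\ldots,d_M\in L_2(R^p)$.

A. If $t<t^*$, the rule is strongly asymptotically optimal under the design

$$q(n)=\Big\lceil\tfrac12\big(|v|_\infty n^t+\log n\big)^2\Big\rceil,\qquad a_n=n^{-a},\qquad \sigma t<a<1-t.\tag{9}$$

B. Under the single design

$$q(n)=\big\lceil n^{2/(p+1)}/\log^4(n+1)\big\rceil,\qquad a_n=n^{-p/(p+1)},\tag{10}$$

the rule is strongly asymptotically optimal for every $v$ and every $t<1/(p+1)$. This remains true if each class has its own trajectory $v_mn^{t_m}$ with $t_m<1/(p+1)$.

Part B agrees with the known variance factor $\sqrt q$ of scalar Hermite estimates [5], [13]. Part A goes further by keeping the turning point just ahead of the classes, where the local frequency is much smaller than $\sqrt q$.

Both parts rest on a general lemma. Call an index $i$ *recent* at time $n$ if $n-n^a\log^2n<i\le n$.

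*Lemma 2:* Let $d_m\in L_2$ and $a_n=n^{-a}$, where $0<a<1-t$. Let $B_n$ be Borel sets and let $\|\cdot\|_n$ be the norm of $L_2(B_n)$. Suppose that kernels $\Phi_{ni}$ satisfy $\max_{i\le n}\sup_u\|\Phi_{ni}(\cdot,u)\|_n=O(n^C)$ and, uniformly over recent $i$,

$$\sup_u\|\Phi_{ni}(\cdot,u)\|_n^2=o(n^a/\log n),\tag{11}$$

$$\Big\|\int\Phi_{ni}(\cdot,u)d_{mi}(u)\,du-d_{mi}\Big\|_n\to0.\tag{12}$$

Then, with probability one,

$$\Big\|\sum_{i\le n}w_{ni}T_{mi}\Phi_{ni}(\cdot,X_i)-d_{m,n+k}\Big\|_n\to0.$$

*Remark 1:* The Gaussian Parzen kernel with bandwidth $n^{-H}$ satisfies these conditions when $0<pH<a<1-t$. By the proof of Theorem 1, it gives strong optimality for every $t<1$. The obstruction in the next section is therefore caused by the Hermite kernel.

## V. Lower Bounds for Arbitrary Designs

Let $M=2$, $f=d_1+d_2$, and $D=d_1-d_2$.

*Condition (H):* The density $f$ is continuous and positive, $D$ is smooth with compact support, and $|D|<f$. Moreover, $D$ takes both signs on some line parallel to $v$.

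*Example 1:* Let $f$ be the standard normal density. Take a smooth compactly supported function $\chi$ with $|\chi|\le1/2$, positive at the origin and negative on the unit sphere. Then $d_{1,2}=f(1\pm\chi)/2$ satisfy (H) for every $v$. Both class densities are smooth and have Gaussian tails.

*Theorem 2:* Assume (H) and $t^*\le t<1$. There is $\delta>0$, depending only on $d_1,d_2,v,t$, such that every design satisfies

$$\limsup_{n\to\infty}\Delta_n\ge\delta.$$

In particular, the design may be chosen with full knowledge of the densities and the trajectory.

*Corollary 1:* In model (4), a design that is weakly asymptotically optimal for all square-integrable class densities exists if and only if $t<t^*$. The same holds for strong optimality.

Design (9) uses the value of $t$. The next theorem shows that this cannot be avoided.

*Theorem 3:* Assume (H) and $\mu\le2$. For every fixed design, the set of $t\in(1/(p+1),1)$ for which the rule is weakly asymptotically optimal has Lebesgue measure zero.

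The restriction $\mu\le2$ covers all directions when $p\le2$, and almost all directions in every dimension.

The proofs use two lemmas. The first divides a neighborhood of $x$ into cells on most of which the kernel nearly cancels. Fix $b\ge1$ and define

$$\epsilon_q(x)=\begin{cases}\min\{1,|\tau^2-x^2|^{-1/2}\},&\tau>|x|-4b,\\ e^{-\sqrt{|x|}},&\tau\le|x|-4b.\end{cases}\tag{13}$$

Our cells are finite unions of intervals, pairs $\{u-2b,u\}$, or single points. We write $\langle F\rangle(u)$ for the average of $F$ over the cell containing $u$. This is a conditional expectation with respect to Lebesgue measure.

*Lemma 3:* Let $x\in R$, $q\ge0$, and $F=2K_q(x,\cdot)$. The interval $W=[x-16b,x+16b]$ has a partition into cells such that

$$\langle F^2\rangle\lesssim\langle|F|\rangle^2\tag{14}$$

and, for every interval $J\subset[x-b,x+b]$,

$$\int_W\frac{\langle F1_J\rangle^2}{\langle|F|\rangle^2}\,du\lesssim\epsilon_q(x).\tag{15}$$

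The constants depend only on $b$.

The second lemma turns such cancellation into a bound on the probability of a sign. It combines a change of measure with the usual symmetrization argument.

*Lemma 4:* Let $(X_i,Y_i)$, $i=1,\ldots,N$, be independent, where $Y_i=\pm1$ and $P(Y_i=\pm1\mid X_i)\ge\gamma>0$. Let $Z_i=Y_iF_i(X_i)$ be bounded and almost surely nonzero. Suppose that $\sigma$-fields $\mathcal H_i\subset\sigma(X_i)$ satisfy

$$E[Z_i^2\mid\mathcal H_i]\le\Lambda\,E[|Z_i|\mid\mathcal H_i]^2.$$

With $\theta_i=E[Z_i\mid\mathcal H_i]/E[|Z_i|\mid\mathcal H_i]$, we have

$$P\Big(\sum_iZ_i>0\Big)\ge(48\Lambda)^{-2}\exp\Big(-\frac2\gamma\sum_iE\theta_i^2\Big).\tag{16}$$

Multiplying each $Z_i$ by a positive weight changes neither $\Lambda$ nor $\theta_i$. This is why the lower bounds hold for all gains.

## VI. Procedures Based on Weighted Hermite Series

Let $p=v=1$. One may try to pass $2/3$ by smoothing the truncation or abandoning the recursion. Consider all density estimates

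$$\hat f_n(x)=\sum_{j\ge0}\Big(\sum_{i\le n}\lambda_{nij}\,g_j(X_i)\Big)g_j(x)\tag{17}$$

with deterministic real weights for which the series converges in $L_2$. They include the one-class version of (5), sliding windows, and Cesàro and Abel means.

*Theorem 4:* Let $X_i\sim N(i^t,1)$ be independent, with densities $f_i$, where $0<t<1$. Weights for which $E\int(\hat f_n-f_n)^2\to0$ exist if and only if $t<2/3$.

In [9], weak optimality is deduced from this kind of convergence. Classification can be easier than estimation [3], and with weighted series it remains possible beyond the limit in Theorem 4.

*Theorem 5:* Let $d_m\in L_2(R)$ and $0<t<4/5$. Choose $t/4<H<a<1-t$, and put

$$a_n=n^{-a},\qquad h_n=(n+1)^{-H},\qquad \zeta_n=\Big(\frac{1-h_n^2}{1+h_n^2}\Big)^{1/2}.$$

There are constants $\Gamma_n>0$, depending only on $n$, $t$, and $H$, such that recursion (5) with the kernel

$$\Gamma_n\sum_{j\ge0}\zeta_n^{\,j}g_j(x)g_j(u)\tag{18}$$

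gives a strongly asymptotically optimal rule.

We do not claim that $4/5$ is the best exponent for weighted series.

## VII. Summary and Discussion

Table I compares the ranges for the scalar network (5).

**TABLE I. Drift Exponents for the Hermite PNN, $p=1$, $0<t<1$**

| Setting | Weak optimality | Strong optimality |
|---|---|---|
| [9], two derivatives | $t<1/11$ | none obtained |
| [9], $l$ derivatives | $t<(3l-5)/(8l-5)$ | not given |
| $L_2$ densities, $t$ unknown | all $t<1/2$, almost no larger $t$ | all $t<1/2$, almost no larger $t$ |
| $L_2$ densities, trajectory known | exactly $t<2/3$ | exactly $t<2/3$ |

The Hermite network tolerates much faster drift than was established in [9], and it needs no smoothness to do so. The preference for the Parzen kernel expressed there is nevertheless justified, and it grows with the dimension: the Hermite limit is of order $1/p$, while the Parzen network can follow any $t<1$.

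Theorems 2 and 3 concern deterministic designs shared by the classes. They do not cover class-dependent or data-dependent designs, or networks that recenter the observations before expanding them.

## Appendix

### Proof of Lemma 1

By parity, it suffices to prove a)–c) for $u\ge0$.

a) Put $I=\omega g^2+g'^2/\omega$ and $\eta=u/\omega^3$. On $[0,\tau-\ell]$ the function $\eta$ increases from $0$ and is at most $\tau\ell^3=1$. The equation $g''=-\omega^2g$ gives $I'=\eta(gg')'$.

Since $|gg'|\le I/2$, the function $\tilde I=I-\eta gg'$ lies between $I/2$ and $3I/2$. It satisfies $|\tilde I'|=\eta'|gg'|\le\eta'\tilde I$. Hence $I\asymp I(0)$. Finally, $I(0)\asymp1$ by Stirling's formula and the values

$$g_{2j}(0)^2=\pi^{-1/2}4^{-j}\binom{2j}j,\qquad g_{2j+1}'(0)^2=(4j+2)g_{2j}(0)^2.$$

b) On $[\tau,\infty)$ the product $g_jg_j'$ is strictly increasing, by the differential equation, and tends to zero. It is therefore negative, so $g_j$ is positive and decreasing there. The function $g_j'^2-(u^2-2j-1)g_j^2$ has derivative $-2ug_j^2$ and tends to zero, so it is positive. This proves b).

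c) On $[\tau-\ell,\tau+2\ell]$ we have $|g''|\lesssim\ell^{-2}|g|$. The bound there follows from a) at $\tau-\ell$ and Gronwall's inequality. For $u\ge\tau+\ell$, part b) gives $-g'/g\ge1/\ell$, and convexity gives $|g'(u)|\le g(u-\ell)/\ell$. These yield the exponential decay.

d) The bound for $\int_Jg'$ follows from $|g|\lesssim\omega^{-1/2}$. For $\int_Jg$, split $J$ at $0$ and $\pm(\tau-\ell)$. On the inner pieces,

$$\int g=-[g'\omega^{-2}]+\int g'\,d(\omega^{-2}),$$

where $\omega$ is monotone and $|g'|\lesssim\omega^{1/2}$. This gives the stated bound. The outer pieces, if present, contribute $O(\ell^{3/2})$ by c).

e) Direct calculation gives

$$G^2+G'^2/\omega^2=(\alpha^2/\omega+\beta^2\omega)I,\qquad G''=-\omega^2G+2\beta ug.$$

The pointwise bounds follow from a) and $|u|\le\omega^3$.

On a subinterval of length $\varepsilon/\bar\omega$, the tangent line to $G$ at the left endpoint has mean absolute value $\gtrsim\varepsilon A_0$. It differs from $G$ by $O(\varepsilon^2A_0)$. Fix a small $\varepsilon$ and sum over disjoint such subintervals covering at least half of $J$.

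f) For $x\in J$ we have $\omega(x)^2\ge\tau$. Thus, for all $u$,

$$\omega(u)^2\le\omega(x)^2+2\tau|x-u|\le\omega(x)^2(1+2|x-u|).$$

If $u$ is within distance one of $J$, the integral is at most

$$K_q(u,u)=\tfrac12\big[g^2+g'^2+(\tau^2-u^2)g^2\big](u)\lesssim\omega(u)\lesssim\sup_J\omega.$$

Otherwise, (2) and c) give $|K_q(x,u)|\lesssim\omega(x)^{1/2}$ on $J$. ∎

### Proof of Lemma 2

The weights sum to one because $a_1=1$. The nonrecent indices have total weight at most $e^{-\log^2n}$, so their contribution tends to zero deterministically.

For recent $i$ we have $|c_{n+k}-c_i|=O(n^{a+t-1}\log^2n)\to0$. By (12) and continuity of translation in $L_2$, the expectation of the recent sum differs from $d_{m,n+k}$ by $o(1)$ in norm.

Let $U_n$ be the maximum of the left side of (11) over recent $i$. For large $n$, the recent weights satisfy $\sum w_{ni}^2\le2a_n$. The norm of the centered recent sum therefore has expectation at most $(2a_nU_n)^{1/2}\to0$.

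Changing observation $i$ changes this norm by at most $2w_{ni}U_n^{1/2}$. By the bounded differences inequality [7], the norm exceeds its expectation by $\varepsilon$ with probability at most $\exp\{-\varepsilon^2/(4a_nU_n)\}$. These probabilities are summable by (11), and the Borel–Cantelli lemma completes the proof. ∎

### Proof of Theorem 1

For every Borel set $S$, the standard plug-in inequality [3], [18] gives

$$0\le L_{n+k}(\hat\varphi_n)-L_{n+k}^*\le\sum_m\int_S|\hat d_{mn}-d_{m,n+k}|+P(X_{n+k}\notin S).\tag{19}$$

It thus suffices to prove almost sure convergence in $L_2(c_n+B)$ for every cube $B$, and then let $B$ increase to $R^p$ along a sequence. We apply Lemma 2 with $\Phi_{ni}=\mathbf K_{q(i)}$. Its polynomial bound follows from

$$\int\mathbf K_q(x,u)^2dx=\mathbf K_q(u,u)\lesssim\tau^p.\tag{20}$$

To check (12), let $\Pi_q$ be the projection with kernel $K_q$. The operator $\mathcal A=-d^2/du^2+u^2$ satisfies $\mathcal Ag_j=(2j+1)g_j$. For smooth compactly supported $\psi$, put $\psi_s=\psi(\cdot-s)$. Then $\|(\mathcal A-s^2)\psi_s\|_2\le C_\psi(1+|s|)$. For $|s|<\tau$, Parseval's identity yields

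$$\|\psi_s-\Pi_q\psi_s\|_2\le\frac{C_\psi(1+|s|)}{\tau^2-s^2}\le\frac{C_\psi}{\tau-|s|}.$$

Write $\tau_i=\sqrt{2q(i)+1}$. Under either design, $\tau_i-|c_i|_\infty\to\infty$. Hence (12) holds, in the norm of $L_2(R^p)$, for products of such functions $\psi$. Their span is dense and projections are contractions, so it holds for every $d_m\in L_2$.

For part A, take $B_n=c_n+B$. For recent $i$ we have $\tau_i=|v|_\infty n^t+\log n+o(1)$. On $B_n$, the local frequency is $O((n^t\log n)^{1/2})$ in each leading coordinate and $O(n^t)$ in the others. By Lemma 1f), the left side of (11) is $O(n^{\sigma t}\log^{\mu/2}n)$. This suffices because $a>\sigma t$.

For part B, take $B_n=R^p$. By (20), the left side of (11) is $O(n^{p/(p+1)}\log^{-2p}n)$, and $a=p/(p+1)<1-t$. This argument treats each class separately. For different trajectories, use in (19) the union of the $M$ translated cubes. ∎

### Proof of Lemma 3

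By symmetry, assume $x\ge0$. The function $F$ is a nonzero polynomial times a Gaussian, so it has finitely many zeros. Every point not assigned to a cell below forms its own cell. Such cells satisfy (14), and outside $[x-b,x+b]$ they contribute nothing to (15).

Suppose first that $\tau\le x-4b$. Pair each $u\in[x-b,x+b)$ with $u-2b$. On $[x-3b,\infty)$ we have $u^2-\tau^2\ge x/4$. By (1) and Lemma 1b),

$$0<F(u)\le e^{-\sqrt x}F(u-2b).$$

This gives (15). Inequality (14) holds on any pair, with constant 2.

Now let $\tau>x-4b$. If $\tau$ is bounded by a constant depending on $b$, then $\epsilon_q(x)\gtrsim1$ and single points suffice. We may therefore assume that $\tau$ is large in terms of $b$. Put

$$r=\max\{|x-\tau|,2\ell\},\qquad \omega_0=\sqrt{\tau r}.$$

Then $r\omega_0=(r/\ell)^{3/2}>2$ and $1/\omega_0\lesssim\epsilon_q(x)$. With $\alpha=-g'(x)$, $\beta=g(x)$, and $G=\alpha g+\beta g'$, formula (2) becomes

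$$F(u)=\beta g(u)+\frac{G(u)}{x-u},\qquad G(x)=0.\tag{21}$$

Say that a cell $S$ has *order* $\nu$ if, for some $A>0$ and all intervals $J$,

$$\int_SF^2\lesssim A^2|S|,\qquad \int_S|F|\gtrsim A|S|,\qquad \Big|\int_{S\cap J}F\Big|\lesssim\frac{A|S|}\nu.\tag{22}$$

Such a cell satisfies (14) and contributes $O(|S|/\nu^2)$ to (15). Call $|S|/\nu^2$ its *cost*. We must cover $[x-b,x+b]$ by disjoint cells in $W$ of total cost $O(1/\omega_0)$.

*Step 1: Regular intervals.* Call an interval $S\subset W\cap[-\tau+\ell,\tau-\ell]$ *regular* if $|x-u|\asymp|S|$ and $\omega\asymp\bar\omega$ on $S$, where $\bar\omega|S|\gtrsim1$. Take

$$A=\big(|\alpha|\bar\omega^{-1/2}+|\beta|\bar\omega^{1/2}\big)/|S|.\tag{23}$$

The term $\beta g$ in (21) is $O(A/\bar\omega)$, and $\bar\omega\gtrsim\tau^{1/3}$ is large. Lemma 1e) therefore gives the first two bounds in (22).

The factor $1/(x-u)$ is monotone on $S$. By Lemma 1d) and the second mean value theorem, the integral of $F$ over any subinterval is $O(A/\bar\omega)$. Thus $S$ has order $\bar\omega|S|$ and cost $1/(\bar\omega^2|S|)$.

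*Step 2: Cells around $x$.* This step is performed only if $x\le\tau-2\ell$. Put $\rho_0=\min\{r/2,b\}$, so that $\rho_0\omega_0\ge1$. For $|u-x|\le\rho_0$ we have $\ell\le r/2\le\tau-|u|\le3r/2$, and hence $\omega\asymp\omega_0$.

Since $G(x)=0$, Lemma 1a) and e) give $|G'(x)|\asymp\omega_0$ and $|G''|\lesssim\omega_0^2$ on this interval. Consequently $|F|\asymp\omega_0$ for $|u-x|\le\varepsilon/\omega_0$, where $\varepsilon<1$ is a small absolute constant.

Take the intervals $\rho<\pm(u-x)\le2\rho$ for $\rho=\rho_0/2,\rho_0/4,\ldots$, ending with the first $\rho\le\varepsilon/\omega_0$. They are regular, and their costs $1/(\omega_0^2\rho)$ sum to $O(1/\omega_0)$. The remaining central interval has order 1 and cost $O(1/\omega_0)$.

If this step was performed with $r\ge2b$, the construction is finished. In all other cases $r<4b$, and we continue.

*Step 3: Rings around $\tau$.* Take the cells $\rho<|u-\tau|\le2\rho$ for those $\rho=3r,6r,12r,\ldots$ that are smaller than $5b$. On such a ring $|x-u|\asymp\rho$. Its left half is regular with $\bar\omega=\sqrt{\tau\rho}$.

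Let $A$ be given by (23) for the left half, and put $z=\rho/\ell=(\bar\omega\ell)^2$. On the right half, Lemma 1c) gives

$$|F(u)|\lesssim\rho^{-1}\big(|\alpha|\ell^{1/2}+|\beta|\ell^{-1/2}\big)e^{-(u-\tau)/\ell}\lesssim Az^{1/4}e^{-(u-\tau)/\ell}.$$

There $|F|\lesssim A$ and $\int|F|\lesssim A\ell z^{1/4}e^{-z}\lesssim A/\bar\omega$. The whole ring thus has order $\bar\omega\rho$ and cost $O(1/(\tau\rho^2))$. These costs sum to $O(1/(r\omega_0^2))$, which is $O(1/\omega_0)$.

*Step 4: The cell containing $\tau$.* Let $S$ be $[\tau-3r,\tau+3r]$ with the cells of Step 2 removed. Put $z=r/\ell$. We show that $S$ has order $\nu=z^{3/4}=(r\omega_0)^{1/2}$, so that its cost is $O(1/\omega_0)$.

The cell contains the regular interval $[\tau-3r,\tau-2r]$, with $\bar\omega=\omega_0$. Take $A$ from (23) for this interval. The second bound in (22) follows, and

$$|\alpha|\le A\ell^{1/2}z^{5/4},\qquad|\beta|\le A\ell^{3/2}z^{3/4}.\tag{24}$$

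Consider first the part of $S$ where $|u-x|\ge r/2$. There $|F|\lesssim(|\alpha||g|+|\beta|\omega_0^{1/2})/r$. By Lemma 1a) and c),

$$\int_Sg^2\lesssim\int_\ell^{3r}(\tau s)^{-1/2}ds+\ell^2\lesssim r/\omega_0.$$

The integral of $F^2$ over this part is therefore $O(A^2r)$. By Lemma 1d), the second mean value theorem, and (24), the integral of $F$ over any of its subintervals is bounded by a constant times

$$\big(|\alpha|\ell^{3/2}+|\beta|\ell^{1/2}\big)/r\lesssim Arz^{-3/4}.$$

The part where $|u-x|<r/2$ belongs to $S$ only if $x>\tau-2\ell$. On this part, either $z=2$ and $u\ge\tau-3\ell$, or $u\ge\tau+r/2$. In both cases Lemma 1c) and the differential equation give

$$\ell^{-1/2}|g|+\ell^{1/2}|g'|\lesssim e^{-z/2},\qquad |g''|\lesssim z\ell^{-2}|g|.$$

By (21), the mean value theorem, and (24), on this part

$$|F|\le|\beta g|+\sup|G'|\lesssim Az^{7/4}e^{-z/2}\lesssim A/\nu.$$

This proves (22) for $S$.

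The cells of Steps 2–4 are disjoint and lie in $W$. They cover $[\tau-5b,\tau+5b]$, which contains $[x-b,x+b]$. ∎

### Proof of Lemma 4

Define a product measure $Q$ as follows. Draw $(X_i,Y_i)$ from $P$. Then, with probability $|\theta_i|/(1+|\theta_i|)$, replace $Y_i$ by $-\operatorname{sign}(\theta_iF_i(X_i))$. This leaves $X_i$ and $|Z_i|$ unchanged and makes $E_Q[Z_i\mid\mathcal H_i]=0$.

Each conditional label probability changes by at most $|\theta_i|$. Hence

$$E_P(dQ/dP)^2\le\prod_i\Big(1+\frac2\gamma E\theta_i^2\Big).\tag{25}$$

Let $E'$ denote expectation under $Q$ given all the $\mathcal H_i$, and let $Z=\sum Z_i$. The summands are conditionally independent and centered. Symmetrization, Khinchine's inequality with constant $1/\sqrt3$, and Jensen's inequality give

$$E'|Z|\ge\frac1{2\sqrt3}E'\Big(\sum Z_i^2\Big)^{1/2}\ge\frac1{2\sqrt3}\Big(\sum(E'|Z_i|)^2\Big)^{1/2}\ge\Big(\frac{E'Z^2}{12\Lambda}\Big)^{1/2}.$$

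Since $E'Z_+=E'|Z|/2$, the Cauchy–Schwarz inequality yields $Q(Z>0)\ge1/(48\Lambda)$. Finally,

$$Q(Z>0)^2\le P(Z>0)\,E_P(dQ/dP)^2,$$

and (25) gives (16). ∎

### Proof of Theorems 2 and 3

*Step 1: A change of decision requires an increment of the correct sign.* After interchanging the classes if necessary, (H) provides a closed cube $B$ and numbers $s,\kappa>0$ such that $D>\kappa$ on $B$ and $D<-\kappa$ on $B-sv$.

Let $n'$ be the least integer with $(n')^t\ge n^t+s$. Then $n'-n\lesssim n^{1-t}$. For large $n$ and all $x\in c_n+B$,

$$D(x-c_{n+k})\ge\kappa,\qquad D(x-c_{n'+k})\le-\kappa.\tag{26}$$

Put $Y_i=T_{1i}-T_{2i}$ and $\hat D_n=\hat d_{1n}-\hat d_{2n}$. By (5),

$$\hat D_{n'}(x)=\hat D_n(x)\prod_{i=n+1}^{n'}(1-a_i)+Z(x),\qquad Z(x)=\sum_{i=n+1}^{n'}w_{n'i}Y_i\mathbf K_{q(i)}(x,X_i).$$

If $\hat\varphi_n(x)=1$ and $Z(x)>0$, then $\hat\varphi_{n'}(x)=1$. So whenever $Z(x)>0$, the rule differs from the Bayes rule at $x$ at one of the two times. By (26),

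$$\Delta_n+\Delta_{n'}\ge\kappa\int_{c_n+B}P\big(Z(x)>0\big)\,dx.\tag{27}$$

*Step 2: The probability of the wrong sign.* Fix $x\in c_n+B$ and $n<i\le n'$. Write $f_i=f(\cdot-c_i)$, $D_i=D(\cdot-c_i)$, and $F=\mathbf K_{q(i)}(x,\cdot)$.

The vectors $x-c_i$ stay in a fixed bounded set. We can therefore fix $b\ge1$ so that $D_i$ is supported in $x+(-b,b)^p$. On $W=x+[-16b,16b]^p$ we have $f_i\asymp1$.

Partition $W$ into products of the cells from Lemma 3, and its complement into single points. Let $\mathcal H_i$ be generated by the cell containing $X_i$. On $W$, the conditional expectation of a function $\psi(X_i)$ is $\langle\psi f_i\rangle/\langle f_i\rangle$.

Averages of product functions over product cells factorize. Thus (14) and $f_i\asymp1$ verify the moment hypothesis of Lemma 4 for $Y_iF(X_i)$, with a fixed $\Lambda$. Outside $W$ that hypothesis is trivial. The label hypothesis holds with a fixed $\gamma$, since $\sup|D|/f<1$ by compactness.

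Outside $W$ we have $\theta_i=0$, and on $W$

$$\theta_i=\frac{\langle FD_i\rangle}{\langle|F|f_i\rangle}.$$

Insert the representation

$$D_i(u)=\int\partial_1\cdots\partial_pD_i(y)\prod_{j=1}^p1\big\{y^{(j)}\le u^{(j)}\le x^{(j)}+b\big\}\,dy.$$

Minkowski's integral inequality and (15), applied in each coordinate, give

$$E\theta_i^2\lesssim\|\partial_1\cdots\partial_pD\|_1^2\prod_{j=1}^p\epsilon_{q(i)}\big(x^{(j)}\big).$$

Apply Lemma 4 to the terms of $Z(x)$ with positive weight, which include the last term. By (27) and Jensen's inequality,

$$\Delta_n+\Delta_{n'}\gtrsim\exp\Big(-C\sum_{i=n+1}^{n'}e_{q(i)}(n^t)\Big),\tag{28}$$

where

$$e_q(\lambda)=\int_B\prod_{j=1}^p\epsilon_q\big(\lambda v^{(j)}+y^{(j)}\big)\,dy.$$

The constants do not depend on the design.

*Step 3: A bound uniform in $q$.* Put $R=|v|_\infty\lambda$. We claim that, for large $\lambda$ and all $q$,

$$e_q(\lambda)\lesssim\lambda^{-\sigma}\big(1+|\tau-R|\big)^{-\mu/2}.\tag{29}$$

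Let $C_1$ be a sufficiently large constant. If $\tau<R-C_1$, a leading coordinate falls under the second line of (13) throughout $B$. Then $e_q(\lambda)\lesssim e^{-\sqrt R/2}$, which implies (29) because $|\tau-R|\le R$.

Suppose that $\tau\ge R-C_1$. Each nonleading coordinate satisfies $\tau-|x^{(j)}|\gtrsim\lambda$ and contributes a factor $O(1/\lambda)$. In a leading coordinate, the first line of (13) is $O\big(\lambda^{-1/2}\big|\tau-|x^{(j)}|\big|^{-1/2}\big)$. Its integral over the corresponding side of $B$ is $O(\lambda^{-1/2}(1+|\tau-R|)^{-1/2})$. The second line can occur here only if $|\tau-R|\lesssim1$, and it then obeys the same bound. Multiplying the factors proves (29).

*Step 4: Theorem 2.* By (29), the sum in (28) is $O(n^{1-t-\sigma t})$. This is bounded for $t\ge t^*$. Hence, for all large $n$, $\Delta_n+\Delta_{n'}$ exceeds a positive constant independent of the design.

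*Step 5: Theorem 3.* For $\mu\le2$, (29) gives

$$\int_L^{2L}e_q(\lambda)\frac{d\lambda}\lambda\lesssim L^{-p}\log L\tag{30}$$

for large $L$, uniformly in $q$.

Fix $t_1\in(1/(p+1),1)$. The index $n'$ is nonincreasing in $t$. Let $n+N$ be its value at $t_1$, so that $N\lesssim n^{1-t_1}$. For $t\ge t_1$, the sum in (28) is at most

$$S_n(t)=\sum_{i=n+1}^{n+N}e_{q(i)}(n^t).$$

Substitute $\lambda=n^t$, so that $dt=d\lambda/(\lambda\log n)$, and sum (30) over dyadic intervals. We obtain

$$\int_{t_1}^1S_n(t)\,dt\lesssim n^{1-(p+1)t_1}\to0.$$

By Fatou's lemma, $\liminf S_n(t)=0$ for almost every $t\in(t_1,1)$. For each such $t$, (28) gives $\limsup\Delta_n>0$. Finally, let $t_1$ decrease to $1/(p+1)$ along a sequence. ∎

### Proof of Corollary 1

Combine Theorem 1A with Theorem 2, applied to Example 1. ∎

### Proof of Theorem 4

Let $t<2/3$ and use (5) with one class and design (9). The proofs of Lemma 2 and Theorem 1 show that the bias and the nonrecent terms vanish in $L_2(R)$. Since $\omega(u)^2\le2\tau(1+|\tau-u|)$, the integrated variance of the recent terms is at most

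$$2a_n\max_{i\text{ recent}}EK_{q(i)}(X_i,X_i)\lesssim n^{-a}(n^t\log n)^{1/2}\to0.$$

For the converse we optimize each coefficient separately, as Watson [17] did for stationary data. Put

$$\xi_{ij}=Eg_j(X_i),\qquad \Sigma_j=\sum_{i\le n}\frac{\xi_{ij}^2}{\operatorname{var}g_j(X_i)}.$$

If the $j$th coefficient in (17) has mean $y$, its variance is at least $y^2/\Sigma_j$ by the Cauchy–Schwarz inequality. Minimizing $(y-\xi_{nj})^2+y^2/\Sigma_j$ over $y$ gives

$$E\int(\hat f_n-f_n)^2\ge\sum_j\frac{\xi_{nj}^2}{1+\Sigma_j}.\tag{31}$$

The generating function of the Hermite polynomials yields

$$\xi_{ij}^2=\frac1{2\sqrt\pi}\,e^{-c_i^2/2}\frac{(c_i^2/2)^j}{j!}.\tag{32}$$

Keep only those $j$ for which $\tau=\sqrt{2j+1}$ satisfies $|\tau-c_n|\le2$. By Chebyshev's inequality for the Poisson law in (32), they carry at least a quarter of $\sum_j\xi_{nj}^2=1/(2\sqrt\pi)$.

As a function of $c_i>0$, the logarithm of (32) has second derivative at most $-1$ and attains its maximum at $\sqrt{2j}$. Stirling's formula therefore gives

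$$\xi_{ij}^2\lesssim\tau^{-1}e^{-(c_i-\sqrt{2j})^2/2}.$$

For large $n$ and $i\le n$, the interval $[c_i-4,c_i-3]$ lies in $[-\tau+1,\tau-1]$. The density $f_i$ is bounded below on it, so Lemma 1e) gives

$$Eg_j(X_i)^2\gtrsim\big(\tau(1+|\tau-c_i|)\big)^{-1/2}.$$

It follows that $\xi_{ij}^2/Eg_j(X_i)^2\lesssim\tau^{-1/2}e^{-|\tau-c_i|}$. This ratio tends to zero uniformly, so the same bound holds with the variance in the denominator.

Each unit interval contains $O(n^{1-t})$ of the points $c_1,\ldots,c_n$. Hence $\Sigma_j\lesssim n^{1-3t/2}$ for the retained $j$. For $t\ge2/3$, the right side of (31) stays bounded away from zero. ∎

### Proof of Theorem 5

Mehler's formula [15] states that, for $0<\zeta<1$,

$$\sum_j\zeta^jg_j(x)g_j(u)=\frac1{\sqrt{\pi(1-\zeta^2)}}\exp\Big(-\frac{(1+\zeta^2)(x^2+u^2)-4\zeta xu}{2(1-\zeta^2)}\Big).$$

Let $\phi_h$ be the $N(0,h^2)$ density. Completing the square shows that kernel (18) at time $i$ equals

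$$\psi_i(x)\,\phi_{h_i}\Big(u-x\sqrt{1-h_i^4}\Big),$$

where $\psi_i(x)$ is a positive multiple of $\Gamma_ie^{-h_i^2x^2/2}$. Take $\Gamma_1=1$ and choose the remaining constants successively so that $\psi_{i+1}(c_i)=\psi_i(c_i)$. Then

$$\log\frac{\psi_i(x)}{\psi_n(x)}=\frac12\sum_{j=i}^{n-1}(h_j^2-h_{j+1}^2)(c_j^2-x^2).\tag{33}$$

Let $B_n=[c_n-b,c_n+b]$ with $b$ fixed, let $n$ be large, and let $x\in B_n$. The terms in (33) with $c_j<c_n-b$ are negative. There are $O(n^{1-t})$ other terms, each of size $O(n^{-2H-1+t})$, and they include all the recent ones. Uniformly on $B_n$, we thus have $\psi_i/\psi_n\le1+o(1)$ for all $i\le n$, and $\psi_i/\psi_n\to1$ for recent $i$.

Dividing every discriminant estimate by $\psi_n(x)>0$ leaves the rule unchanged. We may therefore apply Lemma 2 with

$$\Phi_{ni}(x,u)=\frac{\psi_i(x)}{\psi_n(x)}\,\phi_{h_i}\Big(u-x\sqrt{1-h_i^4}\Big).$$

The squared norms of these kernels are $O(n^H)$. This gives the polynomial bound, and (11) follows because $H<a$.

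For recent $i$ and $y=x-c_i$, the integral in (12) equals

$$(1+o(1))\,(\phi_{h_i}*d_m)\Big(y\sqrt{1-h_i^4}-s_i\Big),\qquad s_i=c_i\Big(1-\sqrt{1-h_i^4}\Big).$$

Here $s_i=O(n^{t-4H})\to0$. Since $\phi_h*d_m\to d_m$ in $L_2$, continuity of translation and dilation gives (12). Inequality (19), applied to the rescaled estimates, completes the proof. ∎
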